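# Cylinder dependence, pairwise independence and thresholds without the logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A random set $B\subseteq[n]$ is $x$-spread if $\mathbb P(S\subseteq B)\le\prod_{i\in S}x_i$ for every $S$. When $x$ is the vector of marginals, this is negative cylinder dependence. We prove that every $x$-spread set can be coupled with a pairwise independent set that contains it with probability one and has marginals $\min(1,Cx_i)$, where $C=10^4$. It follows that:

(a) for every monotone set function, the upper pairwise independent extension at these enlarged marginals is at least the expected value under any $x$-spread distribution;

(b) for monotone gross substitutes functions, including weighted matroid rank functions, it is at least the concave closure at $x$;

(c) every nontrivial increasing family supports a pairwise independent distribution at any density that is at least $2C$ times its fractional expectation threshold.

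Under mutual independence all three statements fail for every constant, and in (c) even success probability $1/2$ can require a logarithmic factor. Our results are existence statements and do not give efficient algorithms. We also show that cylinder inequalities of bounded order do not suffice, and that (b) does not extend to all monotone submodular functions. The analogue for $t$-wise independence is left as a conjecture.

**Keywords:** pairwise independence, negative cylinder dependence, spread measures, stochastic domination, correlation gap, expectation thresholds

## 1. Introduction

The correlation gap measures the loss in expected value when optimally correlated inputs are replaced by independent inputs with the same marginals. For nonnegative monotone submodular functions it is at most $e/(e-1)$ (Calinescu et al., 2007; Agrawal et al., 2012). Ramachandra and Natarajan (2022) asked how much of this loss disappears when the inputs need only be pairwise independent. They proved a bound of $4/3$ in several cases and conjectured it in general. The conjecture is false (Ramachandra and Natarajan, 2026), and the worst case is again $e/(e-1)$ (Ramachandra, 2026). The question behind it remains: in what generality is pairwise independence substantially less restrictive than mutual independence?

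We give an answer in terms of negative cylinder dependence, which Ramachandra and Natarajan (2022) examined for three inputs. Once the marginals are multiplied by an absolute constant, a pairwise independent set can contain any given negatively cylinder dependent set with probability one. No value is then lost for any monotone function, submodular or not. The same cylinder inequalities define the spread measures of probabilistic combinatorics. We therefore also obtain a pairwise independent version of the fractional Kahn–Kalai theorem, with no logarithmic factor and no probability of failure.

### 1.1. Preliminaries

We identify subsets of $[n]$ with their indicator vectors. Inequalities, absolute values and minima of vectors are coordinatewise, and $\circ$ is the entrywise product. The product distribution with marginals $x\in[0,1]^n$ is $\mu_x$. A scalar used as a vector has identical coordinates.

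**Definition 1 (Three extensions)** *Let $f:2^{[n]}\to\mathbb R$. The multilinear extension $F(x)$ is the expectation of $f$ under $\mu_x$. The concave closure $f^+(x)$ is the largest expectation of $f$ over distributions with marginals $x$. The upper pairwise independent extension $f^{++}(x)$ is the largest expectation over pairwise independent distributions with marginals $x$.*

**Definition 2 (Spread)** *For $x\ge0$, a random set $B$ is $x$-spread if*
$$\mathbb P(S\subseteq B)\le\prod_{i\in S}x_i,\qquad\forall S\subseteq[n].\tag{1}$$
*More generally, a nonnegative random vector $a$ is $x$-spread if $\mathbb E\prod_{i\in S}a_i\le\prod_{i\in S}x_i$ for all $S$.*

Expanding the product shows that the sum of independent $x$-spread and $x'$-spread vectors is $(x+x')$-spread.

A family $\mathcal F\subseteq2^{[n]}$ is increasing if it is closed under supersets. It is nontrivial if it is neither empty nor $2^{[n]}$. Its fractional expectation threshold $q_f(\mathcal F)$ is the largest $q$ for which there are weights $w_S\ge0$ with
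$$\sum_{S\subseteq T}w_S\ge1\quad\forall T\in\mathcal F,\qquad\qquad\sum_Sw_Sq^{|S|}\le\frac12.\tag{2}$$
Averaging (2) over $T$ shows that $q>q_f(\mathcal F)$ whenever $\mathcal F$ supports a $q$-spread distribution.

**Theorem 3 (Talagrand, 2010; Frankston et al., 2021)** *Let $\mathcal F$ be a nontrivial increasing family whose minimal members have size at most $\ell$, where $\ell\ge2$.*

*i) $\mathcal F$ supports a $2q_f(\mathcal F)$-spread distribution.*

*ii) There is an absolute constant $K$ such that $\mu_p(\mathcal F)\ge1/2$ whenever $Kq_f(\mathcal F)\log\ell\le p\le1$.*

**Remark 4** The logarithm is necessary. Take $\ell$ disjoint blocks of size $k\ge\log\ell$, and let $\mathcal F$ consist of the sets meeting every block. A uniformly random transversal is $1/k$-spread, whereas $\mu_p(\mathcal F)=(1-(1-p)^k)^\ell$. This reaches $1/2$ only at $p=\Omega((\log\ell)/k)$, and it equals one only at $p=1$.

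## 2. Covering random sets with pairwise independent inputs

### 2.1. Key contributions

Our main result is Theorem 15. For every $n$, every $x\in[0,1]^n$ and every $x$-spread set $B$, it gives a pairwise independent set $R\supseteq B$ with marginals $p=\min(1,Cx)$, where $C=10^4$. The set $R$ can also be taken to be $2p$-spread. We derive three consequences.

a) For every monotone $f$, we have $\mathbb Ef(B)\le f^{++}(p)$. One distribution works for all $f$ (Corollary 16).

b) For every monotone gross substitutes function, $f^+(x)\le f^{++}(p)$ (Corollary 18).

c) A nontrivial increasing family $\mathcal F$ supports a pairwise independent distribution with identical marginals $p$ whenever $2Cq_f(\mathcal F)\le p\le1$ (Corollary 20).

The proof has three steps. We first complete $B$ to a fractional vector whose fluctuations are conditional means of product samples. We then show that a fixed negative multiple of its off-diagonal covariances is attained by another random vector. Finally, a bounded number of independent copies of that vector cancel the covariances exactly.

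Section 3 contains the proof, Section 4 the consequences, and Section 5 a conjecture.

### 2.2. Applications and related work

1. *Spread measures and thresholds.* Theorem 3(ii) is the fractional form of a conjecture of Kahn and Kalai (2007), which Park and Pham (2024) proved in full. The closest results to ours are two recent coupling theorems. Li (2026) showed that a $q$-spread set is contained in the union of two samples of $\mu_q$. These samples may depend on each other, so their union need not be pairwise independent. Fang and Wang (2026) showed that, after deleting a random fixed fraction of its elements, a spread set is contained in one product sample of comparable density. Their theorem is our starting point. Our theorem retains every element and gives exact independence of every pair.

2. *Set functions under pairwise independence.* Ramachandra and Natarajan (2023) computed $f^{++}$ for $f(S)=\min(|S|,1)$. Their formula gives the case of (b) for this function, with constant 2. Alon and Nussboim (2008) and Benjamini et al. (2012) studied how particular graph properties and Boolean functions behave under limited independence. Our statements concern the existence of a good distribution. An arbitrary pairwise independent distribution can be very poor even for matroid rank functions (Dughmi et al., 2024).

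3. *Distributionally robust optimization.* Suppose the cost of a decision is monotone in a random set of demands or failures. By (a), its worst expected cost over pairwise independent distributions with marginals $\min(1,Cx)$ bounds its expected cost under every negatively cylinder dependent distribution with marginals $x$. Remark 4 shows that the mutually independent model gives no such guarantee.

### 2.3. Assumptions and conventions

Throughout, $C=10^4$ and $\delta=1/C$. In proving Theorem 15, we exclude from $R$ every element with $x_i=0$ and always include every element with $x_i\ge\delta$. Constant coordinates are independent of all others, and restricting $B$ preserves (1). In Sections 3.2–3.5 we may therefore assume
$$0<x_i<\delta,\qquad\forall i\in[n].\tag{3}$$

All random variables take finitely many values, apart from one auxiliary Gaussian vector. Given a coupling of $\omega$ and $X$, we can add $X$ to any probability space containing $\omega$ by drawing it from its conditional distribution given $\omega$.

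## 3. Domination for general $n$ and general $x$

### 3.1. Why second moments do not suffice

A natural first attempt is to add an independent random set to $B$ so as to correct its covariances. This can fail.

**Example 1** Fix $q>0$. Toss a fair coin, and let $B$ be empty on heads and a sample of $\mu_q$ on tails. Then $B$ is $q$-spread. Let $A$ be independent of the coin and of $B$, with marginals at most $1/2$. The conditional means of $|A\cup B|$ given the coin differ by at least $qn/2$, so its variance has order $n^2$. The size of a pairwise independent set has variance at most $n/4$. For large $n$, the added elements must therefore depend on $B$.

Moreover, although our conclusion concerns pairs, the hypothesis is needed for sets of unbounded size.

**Proposition 5** *Fix $q,p\in(0,1)$ and an integer $k\ge1$. For all large $n$, there is a random set $B$ with $\mathbb P(S\subseteq B)\le q^{|S|}$ for all $|S|\le k$ that cannot be coupled to lie inside any pairwise independent set with marginals at most $p$.*

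**Proof** See Appendix A.1. ∎

### 3.2. Two coupling lemmas

A *half-thinning* of $B$ keeps each of its elements independently with probability $1/2$. The next lemma is the thinning theorem of Fang and Wang (2026), which builds on Li (2026). We need unequal probabilities and an explicit constant, so we include a proof. It uses the second moment form of the argument, as in Park and Talagrand (2026).

**Lemma 6 (Thinning)** *A half-thinning $V$ of an $x$-spread set $B$ can be coupled with $W\sim\mu_x$ so that $V\subseteq W$.*

**Proof** By the theorem of Strassen (1965), it suffices to show that $\mathbb P(V\in\mathcal D)\ge\mu_x(\mathcal D)$ for every family $\mathcal D$ closed under subsets. Write the indicator of $\mathcal D$ as a multilinear polynomial
$$h(y)=\sum_Sc_S\prod_{i\in S}(y_i-x_i).$$
Orthogonality under $\mu_x$ gives
$$c_\emptyset=\mu_x(\mathcal D),\qquad\sum_Sc_S^2\prod_{i\in S}x_i(1-x_i)=\mu_x(\mathcal D).$$

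Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs, independent of $B$. Set $V=\{i\in B:\epsilon_i=1\}$ and $y_i=x_i+(1-x_i)\epsilon_iB_i$, so that $y_i=1$ on $V$. If $V\notin\mathcal D$, then $h$ vanishes on all supersets of $V$. By multilinearity it vanishes at every real vector equal to one on $V$, and so $h(y)=0$.

Averaging over the signs and using (1),
$$\mathbb Eh(y)=\mu_x(\mathcal D),\qquad\mathbb Eh(y)^2=\sum_Sc_S^2\,\mathbb P(S\subseteq B)\prod_{i\in S}(1-x_i)^2\le\mu_x(\mathcal D).$$
The Cauchy–Schwarz inequality now gives $\mu_x(\mathcal D)^2\le\mu_x(\mathcal D)\,\mathbb P(V\in\mathcal D)$. ∎

Lemma 6 does not control where the extra elements of $W$ lie. One pass of resampling makes each of them conditionally unlikely. The next lemma can be viewed as a coupling form of the contraction principle (Ledoux and Talagrand, 1991).

**Lemma 7 (Resampling)** *Let $\omega$ be a random variable and let $v=v(\omega)\in[0,1]^n$. Suppose $\omega$ can be coupled with $W\sim\mu_x$ so that $v\le W$. Then $\omega$ can be coupled with $X\sim\mu_x$ so that*
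$$v\le\mathbb E[X\mid\omega]\le v+x.$$

**Proof** Start from $W$ and replace its coordinates in order, maintaining the distribution $\mu_x$. At step $i$, the $i$th coordinate is still $W_i$. Let $U$ be the current vector of the other coordinates, and put
$$\alpha=\mathbb E[v_i\mid U]\le\mathbb E[W_i\mid U]=x_i,\qquad\beta=\frac{x_i-\alpha}{1-\alpha}\in[0,x_i].$$
Conditionally on $\omega$ and everything drawn so far, let $X_i=1$ with probability $v_i+(1-v_i)\beta$. Then
$$\mathbb P(X_i=1\mid U)=\alpha+(1-\alpha)\beta=x_i,$$
so the new vector again has distribution $\mu_x$. The probability used to draw $X_i$ lies in $[v_i,v_i+x_i]$, and later steps do not change $X_i$. ∎

### 3.3. A fractional completion of $B$

**Definition 8** *For a random variable $\omega$, let $\mathcal Z(\omega)$ be the convex hull of the random vectors $\pm\mathbb E[X-x\mid\omega]$, taken over all couplings of $\omega$ with $X\sim\mu_x$.*

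The couplings form a polytope, and the conditional mean is linear in the coupling. Thus $\mathcal Z(\omega)$ is a compact, convex, symmetric set of functions of $\omega$. Its members have mean zero.

**Lemma 9** *Let $u\in\mathcal Z(\omega)$.*

*i) If $\omega'$ is jointly distributed with $\omega$, then $\mathbb E[u\mid\omega']\in\mathcal Z(\omega')$. In particular, $u\in\mathcal Z(\omega')$ when $\omega'$ determines $\omega$.*

*ii) If $J$ is a random set independent of $\omega$, then $J\circ u\in\mathcal Z((\omega,J))$.*

**Proof** By linearity, assume $u=\mathbb E[X-x\mid\omega]$. For (i), draw $X$ conditionally independently of $\omega'$ given $\omega$. Then $\mathbb E[X-x\mid\omega']=\mathbb E[u\mid\omega']$.

For (ii), take $(\omega,X)$ independent of $J$. Replace each $X_i$ with $i\notin J$ by a fresh Bernoulli variable of mean $x_i$. The resulting vector has distribution $\mu_x$, and its conditional mean given $(\omega,J)$ is $x+J\circ u$. ∎

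The next lemma supplies the dependence on $B$ that Example 1 requires.

**Lemma 10 (Completion)** *If $B$ is $x$-spread, there is $z\in8\mathcal Z(B)$ with*
$$z_i=1-4x_i\quad(i\in B),\qquad\qquad|z_i|\le4x_i\quad(i\notin B).$$
*Consequently $|z-B|\le4x$, and the vector $b=4x+z$ satisfies*
$$B\le b\le1,\qquad b\le B+8x,\qquad\mathbb Eb=4x.\tag{4}$$

**Proof** Let $V\subseteq W$ be as in Lemma 6. Consider any $v=v(B)$ with $|v|\le B$, and let $v^+,v^-$ be its positive and negative parts. Apply Lemma 7 to each of $v^\pm\circ V$, with $\omega=(B,V)$. Averaging over $V$ gives product samples $X^\pm$ with
$$v^\pm/2\le\mathbb E[X^\pm\mid B]\le v^\pm/2+x.$$
Hence $T(v):=2\,\mathbb E[X^+-X^-\mid B]$ satisfies
$$T(v)\in4\mathcal Z(B),\qquad|T(v)-v|\le2x.$$

We remove the error on $B$ by iteration. Define
$$v^0=(1-4x)\circ B,\qquad v^{k+1}=2B\circ\big(v^k-T(v^k)\big).$$
Since $|v^{k+1}|\le4x\circ B\le B$, the iteration is well defined. Set
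$$z=\sum_{k\ge0}2^{-k}T(v^k)\in8\mathcal Z(B).$$
For $i\in B$, we have $T(v^k)_i=v_i^k-v_i^{k+1}/2$, so the series telescopes to $1-4x_i$. For $i\notin B$, we have $v_i^k=0$ and $|T(v^k)_i|\le2x_i$, so $|z_i|\le4x_i$. The remaining assertions follow from (3) and $\mathbb Ez=0$. ∎

### 3.4. Covariances attainable with either sign

For jointly distributed random vectors $u,v$ of mean zero, let $[u,v]$ be the symmetric matrix with zero diagonal and entries
$$[u,v]_{ij}=\tfrac12\,\mathbb E[u_iv_j+u_jv_i],\qquad i\ne j.$$
This expression is symmetric and bilinear in $u$ and $v$.

**Definition 11** *A random vector $a\in[0,1]^n$ is admissible if $\mathbb Ea=x$ and $a$ is $(3x/2)$-spread. Define*
$$\mathcal C=\{[a-x,a-x]:a\text{ admissible}\},\qquad\mathcal K=\mathcal C\cap(-\mathcal C).$$

Rounding the coordinates of $a$ to $\{0,1\}$, independently given $a$, preserves all multilinear moments. Hence $\mathcal C$ is a linear image of a polytope of distributions on $\{0,1\}^n$. It contains zero, by taking $a=x$. Thus $\mathcal K$ is nonempty, compact, convex and symmetric.

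We will show that $[z,z]$ lies in a bounded multiple of $\mathcal K$. The following construction is the basic step.

**Lemma 12** *Let $\alpha,\beta>0$. If $u\in\alpha\mathcal Z(\omega)$, $d\in\beta\mathcal Z(\omega)$ and $|d|\le\beta x$, then $[u,d]\in4\alpha\beta\,\mathcal K$.*

**Proof** By scaling, assume $\alpha=\beta=1/2$. Take any coupling of $\omega$ with $X\sim\mu_x$, and let $\zeta=\mathbb E[X-x\mid\omega]$. For either choice of sign, consider
$$a=x+\tfrac12(X-x)\pm d.$$
This vector has mean $x$ and satisfies $0\le a\le x+X/2\le1$, so it is admissible. Since $[X-x,X-x]=0$ and $d$ is a function of $\omega$,
$$[a-x,a-x]=\pm[\zeta,d]+[d,d]=[\pm\zeta+d,\,d].$$
By convexity, $[\xi+d,d]\in\mathcal C$ for every $\xi\in\mathcal Z(\omega)$. Both $u-d$ and $-u-d$ belong to $\mathcal Z(\omega)$. Using these as $\xi$ gives $\pm[u,d]\in\mathcal C$. ∎

Lemma 12 does not apply directly to $[z,z]$, because $z$ has entries close to one. We separate its two factors by random labels, as in standard decoupling arguments. The large entries of the two factors can then be covered by independent product samples.

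**Lemma 13** *The vector $z$ of Lemma 10 satisfies $[z,z]\in5120\,\mathcal K$.*

**Proof** Independently of $B$ and of each other, give each element label 1 with probability $1/4$, label 2 with probability $1/4$, and no label otherwise. Let $J_k$ be the set with label $k$. Put
$$\omega=(B,J_1,J_2),\qquad V_k=B\cap J_k,\qquad u_k=J_k\circ z.$$
Independence of the labels, together with Lemmas 9 and 10, gives
$$[z,z]=16[u_1,u_2],\qquad u_k\in8\mathcal Z(\omega),\qquad|u_k-V_k|\le4x.\tag{5}$$

On the ground set $[n]\times\{1,2\}$, form a random set by sending each element of $B$ independently to one of its two copies, chosen uniformly. This set is $(x,x)$-spread, and $(V_1,V_2)$ is distributed as its half-thinning. Apply Lemmas 6 and 7 on the doubled ground set. We obtain $X_1,X_2\sim\mu_x$, coupled with $\omega$ and independent of each other, such that
$$V_k\le\mathbb E[X_k\mid\omega]\le V_k+x.\tag{6}$$
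In particular, $V_2\le X_2$ with probability one.

Let $\zeta=\mathbb E[X_1-x\mid\omega]$ and $d=u_1-\zeta$. Then
$$[u_1,u_2]=[d,u_2]+[\zeta,u_2].$$
By (5) and (6), $d\in9\mathcal Z(\omega)$ and $|d|\le5x$. Lemma 12 with $\alpha=8$ and $\beta=9$ gives $[d,u_2]\in288\,\mathcal K$.

For the second term, let $d'=\mathbb E[u_2\mid X_1]$. Conditioning first on $\omega$ and then on $X_1$ shows that
$$[\zeta,u_2]=[X_1-x,u_2]=[X_1-x,d'].$$
We have $X_1-x\in\mathcal Z(X_1)$, and $d'\in8\mathcal Z(X_1)$ by Lemma 9(i). Since $X_1$ and $X_2$ are independent,
$$|d'|\le\mathbb E[V_2\mid X_1]+4x\le\mathbb E[X_2\mid X_1]+4x=5x.$$
Lemma 12 with $\alpha=1$ and $\beta=8$ gives $[\zeta,u_2]\in32\,\mathcal K$. Finally, $16(288+32)=5120$. ∎

Covariances do not add exactly under unions. To handle this we need two closure properties of $\mathcal K$. The second uses the sine expansion familiar from proofs of Grothendieck's inequality (see Alon and Naor, 2006).

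**Lemma 14** *Let $K\in\mathcal K$.*

*i) If $w\in[0,1]^n$, then $(ww^{\mathsf T})\circ K\in\mathcal K$.*

*ii) If $G$ is positive semidefinite with diagonal entries at most one, then $G\circ K\in12\,\mathcal K$.*

**Proof** If $a$ is admissible, so is $(1-w)\circ x+w\circ a$. This operation multiplies the $(i,j)$ covariance by $w_iw_j$. Applying it to vectors attaining $K$ and $-K$ proves (i).

For a sign vector $s$, put $w=(1+s)/2$. Then
$$s_is_j=2w_iw_j+2(1-w_i)(1-w_j)-1,$$
so $(ss^{\mathsf T})\circ K\in5\mathcal K$ by (i). By convexity, $\mathbb E[ss^{\mathsf T}]\circ K\in5\mathcal K$ for every random sign vector $s$.

For (ii), raise the diagonal entries of $G$ to one, which does not change $G\circ K$. Let $s$ be the vector of signs of a centered Gaussian vector with covariance $G$, and let $H=\mathbb E[ss^{\mathsf T}]$. The Gaussian arcsine identity gives $G_{ij}=\sin(\pi H_{ij}/2)$. The $k$th entrywise power of $H$ is the second moment matrix of a sign vector, namely the product of $k$ independent copies of $s$. Expanding the sine therefore gives
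$$G\circ K\in5\sinh(\pi/2)\,\mathcal K\subseteq12\,\mathcal K.\qquad∎$$

### 3.5. Main result

**Theorem 15** *Let $n\ge1$, let $x\in[0,1]^n$, and let $B$ be an $x$-spread subset of $[n]$. Put $p=\min(1,Cx)$, where $C=10^4$. Then $B$ can be coupled with a random set $R$ so that $B\subseteq R$ with probability one and*
$$\mathbb P(i\in R)=p_i,\qquad\mathbb P(i,j\in R)=p_ip_j\quad(i\ne j).$$
*Moreover, $R$ can be chosen to be $2p$-spread.*

**Proof** Assume (3), so that $p=Cx$. Take $z$ and $b$ from Lemma 10, and let $N=6000$.

*Step 1: the correcting covariance.* For all $i,j$, including $i=j$, define
$$G_{ij}=\frac{\mathbb E[z_iz_j]}{(1-4x_i)(1-4x_j)}.$$
This matrix is positive semidefinite. Since $b_i\in[0,1]$ has mean $4x_i$,
$$G_{ii}\le\frac{4x_i}{1-4x_i}\le5\delta.$$
Thus $|G_{ij}|\le5\delta$ for all $i,j$. By Lemma 14(ii), entrywise multiplication by $G$ maps $\mathcal K$ into $60\delta\,\mathcal K$.

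Let $L$ have zero diagonal and off-diagonal entries
$$L_{ij}=(1-x_i)(1-x_j)\big[(1+G_{ij})^{-1/N}-1\big].$$
For $|y|<1$, the binomial series gives
$$(1+y)^{-1/N}-1=\frac yN\sum_{k\ge0}\gamma_ky^k,\qquad\gamma_k=(-1)^{k+1}\prod_{r=1}^k\frac{r+1/N}{r+1},$$
and $|\gamma_k|\le1$. With $w_i=(1-x_i)/(1-4x_i)\le1+5\delta$, we obtain
$$L_{ij}=\frac{w_iw_j}N\,[z,z]_{ij}\sum_{k\ge0}\gamma_kG_{ij}^k.$$
Lemmas 13 and 14 now imply
$$L\in\frac{5120}{6000}\cdot\frac{(1+5\delta)^2}{1-60\delta}\,\mathcal K\subseteq\mathcal K.$$
Hence some admissible vector has off-diagonal covariances $L_{ij}$. Let $a^1,\dots,a^N$ be independent copies of it, independent of $B$.

*Step 2: the set $R$.* Since
$$1\ge(1-4x_i)(1-x_i)^N\ge1-(N+4)x_i\ge1-p_i,$$
there are constants $s_i\in[0,p_i]$ with $(1-s_i)(1-4x_i)(1-x_i)^N=1-p_i$. Define
$$m_i=1-(1-s_i)(1-b_i)\prod_{r=1}^N(1-a_i^r).$$
Conditionally on all these variables, include each $i$ in $R$ independently with probability $m_i$. If $i\in B$, then $b_i=1$ and so $m_i=1$. Thus $B\subseteq R$. Also $\mathbb P(i\notin R)=1-p_i$ by the choice of $s_i$.

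*Step 3: pairwise independence.* For $i\ne j$, the definitions of $G$ and $L$ give
$$\begin{aligned}\mathbb E[(1-b_i)(1-b_j)]&=(1-4x_i)(1-4x_j)(1+G_{ij}),\\ \mathbb E[(1-a_i^r)(1-a_j^r)]&=(1-x_i)(1-x_j)(1+G_{ij})^{-1/N}.\end{aligned}$$
The vectors $b,a^1,\dots,a^N$ are independent, so the powers of $1+G_{ij}$ cancel. Therefore
$$\mathbb P(i\notin R,\ j\notin R)=(1-p_i)(1-p_j).$$

*Step 4: spread.* By (4), $m\le s+B+8x+\sum_ra^r$. The summands are independent, so $m$ is spread with parameter
$$s+(9+3N/2)x\le2p.$$
Since $\mathbb P(S\subseteq R)=\mathbb E\prod_{i\in S}m_i$, the same holds for $R$. ∎

## 4. Consequences for set functions and thresholds

### 4.1. Monotone set functions

The set $R$ in Theorem 15 is constructed without reference to an objective function. This gives the following statement at once.

**Corollary 16** *If $x\in[0,1]^n$ and $B$ is $x$-spread, then*
$$\mathbb Ef(B)\le f^{++}(\min(1,Cx))$$
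*for every monotone $f:2^{[n]}\to\mathbb R$. A single pairwise independent distribution certifies all these inequalities.*

A function $f$ has the *gross substitutes* property if, for all $S,T$ and $i\in S\setminus T$, there is $J\subseteq T\setminus S$ with $|J|\le1$ and
$$f(S)+f(T)\le f\big((S\setminus\{i\})\cup J\big)+f\big((T\cup\{i\})\setminus J\big).\tag{7}$$
This is the exchange definition, also called $M^\natural$-concavity. Weighted matroid rank functions satisfy it (see Murota, 2003; Husić et al., 2024).

**Lemma 17** *If $f$ satisfies (7), then $f^+(x)$ is attained by an $x$-spread distribution with marginals $x$.*

**Proof** This follows from the swap rounding argument of Chekuri et al. (2010). Details are in Appendix A.2. ∎

Corollary 16 and Lemma 17 together give the next result.

**Corollary 18** *For every monotone gross substitutes function $f$ and every $x\in[0,1]^n$,*
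$$f^+(x)\le f^{++}(\min(1,Cx)).$$
*In particular, if $x$ lies in the base polytope of a matroid, some pairwise independent set with marginals $\min(1,Cx)$ spans the matroid with probability one.*

**Remark 19** No constant makes this inequality true with $F$ in place of $f^{++}$. For $f(S)=\min(|S|,1)$ and $x=1/n$, we have $f^+(x)=1>F(cx)$ whenever $n>c$. Nor can any constant extend Corollary 18 to all monotone submodular functions (Appendix A.3).

For example, doubling the edges of a $k$-edge-connected graph gives $k$ edge-disjoint spanning trees, by the Nash-Williams–Tutte theorem. Their average has coordinates at most $2/k$. The edges can therefore be sampled pairwise independently, with probabilities $O(1/k)$, so that the sample is always connected. Under mutual independence, a long path with $k$ parallel edges in each position has the logarithmic obstruction of Remark 4.

### 4.2. Increasing families

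**Corollary 20** *Let $\mathcal F\subseteq2^{[n]}$ be a nontrivial increasing family, and suppose $2Cq_f(\mathcal F)\le p\le1$. There is a pairwise independent distribution with all marginals equal to $p$ that is supported on $\mathcal F$. It can be chosen to use at most $1+n+\binom n2$ sets.*

**Proof** By Theorem 3(i), there is a $(p/C)$-spread set $B$ taking values in $\mathcal F$. The set $R\supseteq B$ from Theorem 15 also takes values in $\mathcal F$. Total probability, the marginals and the pair probabilities impose $1+n+\binom n2$ linear equations on a distribution over $\mathcal F$. A basic feasible solution has at most this many positive entries. ∎

**Remark 21** Before its support is reduced, the distribution is also $2p$-spread. Within this class of distributions the bound is optimal up to a constant for every family. Indeed, by (2), the least $p$ at which $\mathcal F$ supports a pairwise independent, $2p$-spread distribution with marginals $p$ lies between $q_f(\mathcal F)/2$ and $2Cq_f(\mathcal F)$.

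Corollary 20 also has a dual form. A polynomial of degree at most two that is nonnegative on $\mathcal F$ has nonnegative expectation under $\mu_p$ whenever $2Cq_f(\mathcal F)\le p\le1$. This holds whatever the signs of its coefficients. Certificates of this kind therefore cannot detect the logarithmic factor in Theorem 3.

## 5. Conclusions and a conjecture

At equal marginals, pairwise and mutual independence have the same worst-case submodular correlation gap. Once the marginals may grow by a constant factor, the two notions separate. Pairwise independent distributions then dominate every negatively cylinder dependent distribution, while product distributions do not.

We have not optimized $C$, and the couplings in the proof may have exponential size. The proof is also specific to pairs. Lemma 10 controls the linear statistics of the completed vector, whereas higher independence would require control of nonlinear statistics. We expect the result itself to extend.

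**Conjecture 22** *For every $t\ge3$ there is a constant $C_t$ such that every $x$-spread set can be coupled to lie inside a $t$-wise independent set with marginals $\min(1,C_tx)$.*

Any such constant satisfies $C_t\ge t$. To see this, let $B$ be a uniformly random singleton of $[t]$. A $t$-wise independent subset of $[t]$ is always nonempty only if some marginal equals one. For $t=2$, the same example shows that the constant in Theorem 15 cannot be smaller than 2.

## Appendix A

We use the following observation twice. Let $R$ be pairwise independent with marginals at most $p<1$, and let $A$ be a fixed nonempty set. The variance of $|A\setminus R|$ is at most its mean, so Chebyshev's inequality gives
$$\mathbb P(A\subseteq R)\le\frac1{(1-p)|A|}.\tag{8}$$

### A.1. Proof of Proposition 5

Draw $M=\lceil\sqrt n\rceil$ independent sets $A_1,\dots,A_M$ from $\mu_{q/2}$. For $1\le|S|\le k$, the fraction of these sets containing $S$ has mean
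$$(q/2)^{|S|}\le q^{|S|}-q^k/2.$$
By Hoeffding's inequality, this fraction exceeds $q^{|S|}$ with probability at most $\exp(-Mq^{2k}/2)$. There are at most $kn^k$ such sets $S$. Also, $\mathbb P(|A_r|<qn/4)$ is exponentially small in $n$.

For large $n$, we can therefore fix $A_1,\dots,A_M$, all of size at least $qn/4$, so that a uniform choice $B$ among them satisfies the stated inequalities. By (8), a pairwise independent set with marginals at most $p$ contains some $A_r$ with probability at most $4M/((1-p)qn)$. This is less than one for large $n$. ∎

### A.2. Proof of Lemma 17

Write a distribution attaining $f^+(x)$ as a list of sets with positive weights. While the list has at least two entries, consider its first two sets $S,T$, with weights $\alpha,\beta$. If $S=T$, merge them.

Otherwise, after exchanging their names if necessary, choose $i\in S\setminus T$. Let $S',T'$ be the two sets on the right side of (7). With probability $\beta/(\alpha+\beta)$ replace $S$ by $S'$, and otherwise replace $T$ by $T'$. Either choice reduces the symmetric difference of the first two sets. The process therefore ends with a single set $B$.

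At each exchange, the weighted average of $f$ changes in expectation by
$$\frac{\alpha\beta}{\alpha+\beta}\big(f(S')+f(T')-f(S)-f(T)\big)\ge0.$$
The weighted average $y$ of the indicator vectors makes a move of mean zero in the direction $1_J-1_{\{i\}}$. Every monomial $\prod_{j\in U}y_j$ is concave in this direction on $[0,1]^n$, so its expectation does not increase. Initially $y=x$, and finally $y=B$. Thus $B$ has marginals $x$, satisfies (1), and has $\mathbb Ef(B)\ge f^+(x)$. ∎

### A.3. Corollary 18 fails for general submodular functions

Fix $c\ge1$ and an integer $M>c$. Partition the ground set into blocks $A_1,\dots,A_M$ of size $k$, and let
$$f(S)=1-\prod_{r=1}^M\Big(1-\frac{|S\cap A_r|}k\Big).$$
This is the fraction of tuples in $A_1\times\dots\times A_M$ having an entry in $S$. It is therefore a coverage function, and so is monotone and submodular. Ramachandra (2026) also uses a block coverage construction to show that the gap $e/(e-1)$ is tight.

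For $x=1/M$, choosing a uniformly random block gives $f^+(x)=1$. On the other hand, $f(S)=1$ only if $S$ contains a block. By (8), a pairwise independent set with marginals $c/M$ does so with probability at most $M/((1-c/M)k)$. Hence $f^{++}(cx)<1$ for large $k$. ∎
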